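# Bit Blasting Every Fixed Loop-Free Exp–Log Program to Exponential Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit blasting encodes the $b$-bit discretization of a continuous distribution with $\mathrm{poly}(b)$ coin flips. Its efficiency guarantee covers mixed-gamma densities in isolation, and inference on a whole program can still take time exponential in $b$. We remove the exponential cost for every fixed loop-free program built from rational constants, arithmetic, exp, log, arctan, comparisons, sampling and observation, provided that its evidence is positive and finite. No assumption on tails, smoothness or numerical stability is needed.

Each posterior probability of such a program can be computed deterministically to error $2^{-b}$ in time $\mathrm{poly}(b)$. The posterior of an output in $[0,1)$ has a bit blasting with total variation error $2^{-b}$ and decision diagrams of size $\mathrm{poly}(b)$. One can be constructed in polynomial time if a constant number of bin boundaries are exempted from the guarantee, and no exemption is needed when the posterior density is bounded. The same proof shows that every finite volume definable without parameters in the real exponential field is a polynomial-time computable number. The algorithm and its exponent depend on the program.

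## 1 Introduction

Hybrid probabilistic programs combine continuous distributions with discrete control flow. One way to analyze them is to discretize the continuous variables and run discrete inference. Methods that enumerate intervals [2, 14] pay exponentially for each additional bit of precision.

Garg, Holtzen, Van den Broeck and Millstein [12] introduced *bit blasting* to escape this cost. They represent the $2^b$ interval probabilities of a mixed-gamma density by a discrete program whose ordered binary decision diagram (OBDD) has size $O(b)$. The guarantee does not extend to Gaussians, hierarchical priors, nonlinear arithmetic or general conditioning. They note that a whole program may take exponential time, and they list more distributions and hierarchical models as future work.

This leaves a basic question: **for which programs can $b$ bits of the answer be obtained at cost polynomial in $b$?** The closest result we know is due to Lairez, Mezzarobba and Safey El Din [16]. It computes the volume of a fixed compact set defined by polynomial inequalities, and so covers uniform samples with polynomial guards.

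We show that the cost is polynomial for every loop-free program over arithmetic, exp, log and arctan whose evidence is positive and finite. This includes programs with normal, lognormal, gamma, beta, Student and Cauchy variables. The variables are not truncated, and all their parameters may be random.

The paper is organized as follows.

1. Section 2 illustrates three obstacles to polynomial cost.
2. Section 3 proves that the evidence and the posterior probabilities of each such program are computable to error $2^{-b}$ in time $\mathrm{poly}(b)$ (Theorem 8). This follows from a theorem on all integrable functions definable from exp and arctan (Theorem 7).
3. Section 4 compiles the posterior of an output in $[0,1)$ into OBDDs of size $\mathrm{poly}(b)$, with error $2^{-b}$ (Theorem 11). The polynomial-time construction exempts a constant number of bin boundaries.
4. Section 5 shows that adding floor or unrestricted sine makes the time bound false (Theorem 12).

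Two restrictions apply throughout. First, the program is fixed and only $b$ grows. We prove that each program has an algorithm, but give no procedure for finding it from the program text. Such a procedure would decide equality of exp–log constants, which is an open problem. Second, we allow error $2^{-b}$, whereas soundness in [12] means zero error.

## 2 Motivating Examples

### 2.1 Heavy Tails

```
s ~ cauchy(0, 1)
x ~ normal(0, exp(s))
```

Here $\Pr(|x|>R)\ge c/\log R$ for large $R$. A fixed-point format that loses only $2^{-b}$ of the mass needs $\Omega(2^b)$ integer bits. This example can be repaired by hand, by sampling $x/e^s$. Unbounded likelihoods can create such tails in less visible ways, so we need a change of variables that works for every program.

### 2.2 Unstable Comparisons

```
u, v, w ~ cauchy(0, 1)
observe(exp(exp(u)) < exp(exp(v)) + exp(exp(w)))
```

With probability about $2^{-b}$ we have $u>2^b$. Even the floating-point exponent of the left side then has exponentially many bits. Comparisons can also be exact ties on a set of positive measure, as in `log(x*y) < log(x) + log(y)`. Raising the working precision does not certify a tie.

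### 2.3 Too Many Intervals

Fast evaluation at single points would not be enough. If every polynomial-time function on $[0,1]$ had a polynomial-time integral, then the unary counting class $\#\mathrm P_1$ would collapse to polynomial time [15]. The proof must use the geometry of the functions that programs express.

## 3 Bit Blasting Whole Programs: Key Insights

We remove the three obstacles in order. Proofs of the lemmas are in the appendix.

### 3.1 Programs

**Definition 1 (program).** Expressions are built from rational constants and variables using $+,-,\times,/$, exp, log, arctan and `if e < e then e else e`. We put $1/0=\log 0=0$ and read $\log t$ as $\log|t|$. A program is a finite sequence of the following statements, possibly under conditionals, followed by `return e`:

- an assignment `x = e`;
- a sample `x ~ flip(e)`, or a sample from a density;
- a hard observation of a Boolean combination of comparisons;
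- a soft observation, which multiplies the weight of the run by a likelihood.

Densities and likelihoods are nonnegative expressions, optionally multiplied by factors $\Gamma(e)^{\pm1}$ with $e>0$. They may depend on all earlier variables. Loops with constant bounds are unrolled.

A program denotes a weight $W:\mathbb R^n\to[0,\infty)$ and a return function $X:\mathbb R^n\to\mathbb R$. There is one coordinate per sample, and $W$ is the product of the densities and observation factors. A flip compares a uniform variable with its bias. A variable in a branch that is not taken is uniform on $[0,1]$.

The *evidence* is $Z=\int W$. We call the program *proper* if $0<Z<\infty$. Its posterior is then $W\,dx/Z$, and $\mu$ denotes the posterior law of $X$.

Gamma factors can be removed by adding coordinates. For $\alpha>0$,

$$\Gamma(\alpha)=\int_0^\infty t^{\alpha-1}e^{-t}\,dt,\qquad \frac1{\Gamma(\alpha)}=\frac{\alpha^{1-\alpha}}{\pi}\int_0^\pi\Big(\frac{\sin t}{t}\Big)^{\alpha}e^{\alpha t\cot t}\,dt .$$

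The second formula is Hankel's integral along the path $\alpha(t\cot t+it)$; see [21]. Both integrands are nonnegative, so by Tonelli's theorem substituting them changes neither $Z$ nor $\mu$. We assume this has been done.

### 3.2 Definability: Preliminaries

**Definition 2.** A set or function is

- *definable* if it is first-order definable without parameters in $(\mathbb R,+,\cdot,<,\exp,\arctan)$;
- *restricted* if it is so definable using only the restrictions of exp and arctan to $[0,1]$.

A function is *logarithmic* if it is a composition of restricted functions and log.

The following are restricted: sign, division, rational powers, arctan on $\mathbb R$, sine on $[0,\pi]$, exp on $[-1,1]$, and log on $[1/C,C]$ for an integer $C$. In particular, $W$ and $X$ are definable for every program.

We use five published facts.

**(F1)** Both structures are o-minimal [9]. They therefore have $C^1$ cell decomposition and definable choice. In a definable family, the numbers of connected components and of intervals of monotonicity are uniformly bounded [8]. Every restricted function of one variable is bounded by a power of $t$ as $t\to\infty$ [7].

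**(F2)** Every restricted set has an existential definition without parameters [23, First Main Theorem].

**(F3)** Every definable function is a composition of restricted functions, exp and log. This follows from the quantifier elimination and universal axiomatization in [10, Theorem B], which extends [9].

**(F4)** Given restricted functions $G_1,\dots,G_l$ of $(v,y)\in\mathbb R^{k+1}$, there is a finite partition into restricted sets on each of which

$$G_i(v,y)=a_i(v)\,|y-\theta(v)|^{q_i}\,U_i(v,y),\qquad y\ne\theta(v),\qquad \tfrac12\le U_i\le2 .$$

Here $q_i\in\mathbb Q$, and $a_i,\theta,U_i$ are restricted [11, Theorem 2.1]. Parameters in these data can be removed by definable choice.

**(F5)** For a fixed number of variables, quantifier elimination over $(\mathbb R,+,\cdot,<)$ takes polynomial time. So does cylindrical algebraic decomposition (CAD), including formulas for the cells [1, 5].

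A semialgebraic function is always given by a quantifier-free formula for its graph, with integer polynomials written densely. Precision parameters are written in unary. We write $f\asymp g$ if $f/g$ lies between two positive constants.

### 3.3 Removing the Tails

An exact distribution function would transport a density to the unit interval, but it is usually not definable. Our first insight is that one can be found that is correct up to a constant factor, uniformly in all the other variables.

**Lemma 1.** *Let $f(x,y)\ge0$ be definable on $\mathbb R^{n}\times\mathbb R$. Up to a null set, $\{f>0\}$ is a finite disjoint union of open cells, each carrying a definable function $F$ that is $C^1$ in $y$ and satisfies $\partial_yF\asymp f$.*

The proof iterates the map $h\mapsto fh/\partial_yh$, whose fixed points are the antiderivatives of $f$. All iterates involve the same finitely many exponentials and logarithms, so their magnitudes satisfy a multiplicative relation. The relation forces success after a bounded number of steps. Applying Lemma 1 to one variable at a time gives the required change of variables.

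**Lemma 2.** *Let $W\ge0$ be definable and integrable on $\mathbb R^n$. There are finitely many definable maps $\psi_j:(0,1)^n\to\mathbb R^n$ and bounded definable functions $g_j\ge0$ such that, for all Borel $h\ge0$,*

$$\int_{\mathbb R^n}Wh=\sum_j\int_{(0,1)^n}g_j\cdot(h\circ\psi_j).$$

### 3.4 Stabilizing the Comparisons

Large exponentials are never needed to decide a comparison. The next lemma is a concrete form of an embedding argument of van den Dries, Macintyre and Marker [9].

**Lemma 3.** *The sign of every definable function is a logarithmic function.*

Our second insight is that a logarithmic function is rarely huge, and is rarely tiny unless it is exactly zero.

**Lemma 4.** *For every logarithmic $f$ there is $c>0$ such that, within $[0,1]^n$,*

$$\mathrm{vol}\{0<|f|<\delta\}+\mathrm{vol}\{|f|>1/\delta\}=O(\delta^c)\qquad(\delta\to0).$$

Outside a set of volume $2^{-p}$, a value below $2^{-Cp}$ is therefore an exact tie. This lets us replace transcendental functions by polynomials, even inside discontinuous expressions.

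**Definition 3.** A function $f$ on $[0,1]^n$ is *approximable* if, in time $\mathrm{poly}(p)$, one can compute a semialgebraic function that is within $2^{-p}$ of $f$ outside a set of volume at most $2^{-p}$.

**Lemma 5.** *Every logarithmic function is approximable.*

### 3.5 How does this give fast inference?

The degrees of these approximations grow with $p$, so an integration algorithm for a fixed semialgebraic set does not suffice. We use the following uniform statement.

**Lemma 6.** *Fix $n$. Given $p$ and a semialgebraic $u:[0,1]^{1+n}\to[0,1]$, one can compute in polynomial time a piecewise polynomial $P$, with rational breakpoints and coefficients, such that*

$$\int_0^1\Big|P(y)-\int_{[0,1]^n}u(y,x)\,dx\Big|\,dy\le2^{-p}.$$

We can now prove the main results on inference.

**Theorem 7.** *For every definable integrable $f:\mathbb R^n\to\mathbb R$, a deterministic algorithm computes $\int f$ to error $2^{-b}$ in time $\mathrm{poly}(b)$. In particular, this holds for the volume of every set of finite volume definable without parameters in $(\mathbb R,+,\cdot,<,\exp)$.*

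**Theorem 8.** *Fix a proper program. Each of the following can be computed deterministically in time $\mathrm{poly}(b)$:*

1. *to error $2^{-b}$, the evidence and the posterior expectation of any fixed integrable expression, including the probability of any fixed Boolean combination of comparisons;*
2. *if the output lies in $[0,1)$, a rational piecewise polynomial within $2^{-b}$ of $y\mapsto\mu([0,y))$ in $L^1[0,1]$.*

*Proof of both theorems.* Let $W\ge0$ be definable and integrable, and let $X$ be definable. Apply Lemma 2, and let the integer $M$ bound every $g_j$. Put

$$A_j=\{(y,s,t)\in(0,1)^{1+n+1}:\ Mt<g_j(s),\ X(\psi_j(s))<y\}.$$

For $0<y<1$,

$$\int W\cdot[X<y]=M\sum_j\iint 1_{A_j}(y,s,t)\,ds\,dt .$$

Each $1_{A_j}$ is logarithmic by Lemma 3 and approximable by Lemma 5. Clipping its approximation to $[0,1]$ gives a semialgebraic function within $2^{1-p}$ of it in $L^1$. Lemma 6 then approximates $y\mapsto\int W\cdot[X<y]$ within $O(2^{-p})$ in $L^1$. Take $p=b+O(1)$.

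With $X=0$, integrating the resulting piecewise polynomial gives $\int W$. Applying this to the positive and negative parts of $f$ proves Theorem 7. Both parts of Theorem 8 follow after division by the positive constant $Z$, which Theorem 7 computes. ∎

## 4 Compiling the Posterior

We use the representation of [12].

**Definition 4 (closure).** A *discrete probabilistic closure* $(\varphi,\gamma,w)$ consists of independent coins with biases $w$, a tuple $\varphi$ of $b$ Boolean functions of the coins, and an accepting formula $\gamma$. It denotes the law of $\varphi$ conditioned on $\gamma$. Its *size* is the number of coins plus the number of OBDD nodes for $\varphi$ and $\gamma$ under one common variable order.

**Definition 5 (approximate soundness).** A closure is *$\varepsilon$-sound* for a law $\mu$ on $[0,1)$ if it is within total variation distance $\varepsilon$ of

$$k\mapsto\mu\big([k2^{-b},(k+1)2^{-b})\big),\qquad 0\le k<2^b .$$

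It is *$\varepsilon$-sound up to $K$ boundaries* if this holds after erasing at most $K$ grid points and merging the bins they separate, in both distributions.

Garg et al. multiply a density by $t$ by observing that a uniform variable lies below $t$. We need powers $t^i$ whose degree grows with $b$. The diagram stays small if it remembers only how many of the $i$ uniform variables are still tied with $t$.

**Lemma 9.** *Suppose $\{0,\dots,2^b-1\}$ is partitioned into intervals, and positive weights $p_k$ are given on each interval by a rational polynomial in $k$. In time polynomial in $b$ and the length of this description, one can build a closure with rational biases, together with its OBDDs, whose law is exactly proportional to $(p_k)$.*

An $L^1$ approximation of the distribution function can be wrong at a grid point where mass concentrates. There are only boundedly many such points.

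**Lemma 10.** *For each proper program there is $K$ with the following property. For every $\kappa>0$ there is a union $V$ of at most $K$ intervals, of total length at most $K\kappa$, such that $\mu(I)\le K|I|/\kappa$ for every interval $I$ disjoint from $V$.*

**Theorem 11.** *Fix a proper program with output in $[0,1)$.*

1. *For every $b$, its posterior has a $2^{-b}$-sound closure of size $\mathrm{poly}(b)$.*
2. *A closure that is $2^{-b}$-sound up to $K$ boundaries can be built, with its OBDDs, in time $\mathrm{poly}(b)$. Here $K$ does not depend on $b$.*
3. *If the posterior distribution function is Hölder continuous, for instance if the density is bounded, then one can take $K=0$.*

*Proof.* Finitely many values of $b$ can be handled by a table, so let $b$ be large. Put $F(y)=\mu([0,y))$, $\delta=2^{-6b}$ and $y_k=k2^{-b}$. By Theorem 8, compute $P$ with $\|P-F\|_1\le\delta^2$. Define

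$$c_0=0,\qquad c_{2^b}=1,\qquad c_k=\frac1\delta\int_{y_k-\delta}^{y_k}P\quad(0<k<2^b),\qquad p_k=c_{k+1}-c_k+3\delta .$$

Each interior $c_k$ is within $\delta$ of the corresponding average of $F$. Those averages are nondecreasing and lie in $[0,1]$, so $p_k\ge\delta$. The weights are piecewise polynomial in $k$, so Lemma 9 applies. Moreover,

$$|c_k-F(y_k)|\le\delta+\mu([y_k-\delta,y_k]).\tag{1}$$

Apply Lemma 10 with $\kappa=2^{-2b}$. Call an interior point $y_k$ *exceptional* if $[y_k-\delta,y_k]$ meets $V$. Since $K\kappa+\delta<2^{-b}$, there are at most $K$ exceptional points. At every other point, the right side of (1) is $O(2^{-4b})$. After the exceptional points are erased, the weights have total error $O(2^{-3b})$. Normalization at most doubles this error, which proves (2).

For (1), replace the at most $2K$ weights adjacent to exceptional points by positive rationals within $\delta$ of their true values. This adds $O(K)$ pieces, and Lemma 9 applies again.

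For (3), let $\eta\le1$ be a Hölder exponent and use $\delta=2^{-\lceil6/\eta\rceil b}$. The right side of (1) is then $O(2^{-6b})$ at every grid point. ∎

The exemption in part (2) has a concrete cause. A program may return a constant $c$. Choosing the correct bin then means finding the first $b$ binary digits of $c$, and we have no general bound on how close an exp–log constant can come to a dyadic rational.

## 5 How far can the language be extended?

Periodic operations destroy the time bound, with no complexity assumption needed.

**Theorem 12.** *Add either floor or sine on all of $\mathbb R$ to the language. For every tower of exponentials $T$ of fixed height, some loop-free program without observations has an output probability that cannot be computed to error $2^{-b}$ in time $T(b)$.*

*Proof.* Sine expresses floor. Integers are recognized by $\sin\pi x=0$, and elsewhere

$$\lfloor x\rfloor=x-\tfrac12-\tfrac1\pi\arctan\tan\big(\pi(x-\tfrac12)\big).$$

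By Mazzanti's theorem [18], every Kalmár elementary function is a term in addition, truncated subtraction, multiplication, integer division and exponentiation. It is therefore an expression of the extended language.

By the time hierarchy theorem, choose an elementary set $S\subseteq\mathbb N$ for which membership of $m$ cannot be decided in time polynomial in $T(2m+3)$. The program samples $U$ uniformly from $(0,1)$ and tests whether $\lfloor\log_4(1/U)\rfloor\in S$. It succeeds with probability $\sum_{m\in S}3\cdot4^{-m-1}$. Every base-4 digit of this expansion is $0$ or $3$, so an approximation within $2^{-2m-3}$ decides whether $m\in S$. ∎

## 6 Related Work

*Discretization.* AQUA [14] and GuBPI [2] work with explicit intervals. HyBit [12] supplies our representation and the idea of conditioning on a uniform variable, and it builds on Dice [13]. Slice [24] discretizes exactly and allows recursion, but requires continuous values to be compared with constants and excludes arithmetic. Polynomial interpolation also gives small binary tensor representations of smooth functions [17], with signed entries.

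*Weighted model integration.* Zeng et al. [26] study complexity in the size of a model with linear constraints, and prove hardness already for simple dependency graphs. Our parameter is precision, with the program fixed.

*Volumes and periods.* Yoshinaga [25] showed that periods are elementary real numbers. The algorithm of [16] is quasi-linear in precision, and so is much faster than ours on compact semialgebraic sets. It relies on Picard–Fuchs equations, which we do not use. Commelin, Habegger and Huber [6] express exponential periods as definable volumes. Viu-Sos [22] reduces periods to volumes of compact semialgebraic sets, and Lemma 2 plays that role here.

*Tame geometry and quadrature.* Lemma 1 is a version, uniform in parameters, of asymptotic integration in Hardy fields [19]. Cutting at zeros of high derivatives comes from Yomdin–Gromov parametrization, for which polynomial bounds appear in [3, 4]. The derivative estimate in Appendix D is of Bernstein type, and graded meshes are standard in numerical analysis. Saye [20] develops nested quadrature on domains defined by polynomials.

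## 7 Conclusion and Future Work

For every fixed proper loop-free program over arithmetic, exp, log and arctan, $b$ bits of a posterior probability cost $\mathrm{poly}(b)$ time. An output in $[0,1)$ has a $2^{-b}$-sound bit blasting of polynomial size. Our exponents depend on the program, and we make no claim of practical speed. It remains open whether the exponent can be independent of the program, and for which fragments the algorithm can be derived from the program text.

## A Two Basic Lemmas

A *tower* on $\mathbb R^n$ is a finite sequence of functions $z_1,z_2,\dots$ that begins with the $n$ coordinates. Put

$$E_i=\{G(z_1,\dots,z_i):G\text{ restricted}\}.$$

Each later $z_i$ must be $\exp f_i$ or $\log f_i$ for some $f_i\in E_{i-1}$. By (F3), every definable function lies in some $E_i$ of some tower. A logarithmic function has a tower with no exp steps.

**Lemma 13.** *Outside a definable null set, each partial derivative of a member of $E_i$ agrees with a member of $E_i$. If $z_i$ is a coordinate or a logarithm, its partial derivatives agree with members of $E_{i-1}$.*

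*Proof.* Induct on $i$. The derivative $\partial_jz_i$ is $0$, $1$, $z_i\partial_jf_i$ or $\partial_jf_i/f_i$, which proves the claims about $z_i$.

Now let $f=G(z_1,\dots,z_i)$. Partition $\mathbb R^i$ into cells $C$ on which $G$ agrees with a restricted $C^1$ function $G_C$ defined on a neighborhood of $C$. Partition $\mathbb R^n$ into cells on which $z=(z_1,\dots,z_i)$ is $C^1$ and maps into a single $C$. On the open cells, $\partial_jf=\sum_l(\partial_lG_C)(z)\,\partial_jz_l$. Glue these formulas using the restricted functions $1_C$. ∎

**Lemma 14.** *Let $h$ be definable and $C^1$ on an open definable set $O\subseteq(0,1)^n$. There is $K$ such that, for all intervals $I$, all $\kappa>0$ and all $j$,*

$$\mathrm{vol}\{x\in O:\ h(x)\in I,\ |\partial_jh(x)|>\kappa\}\le K|I|/\kappa .$$

*Proof.* By (F1), this set meets each line in direction $j$ in a bounded number of intervals. By the mean value theorem, each has length at most $|I|/\kappa$. Apply Fubini's theorem. ∎

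## B Proofs for Removing the Tails

### B.1 Proof of Lemma 1

Primes denote $\partial_y$. Choose a tower for $f$, and let $E$ be its last class. Write $\zeta_1=y,\zeta_2,\dots,\zeta_m$ for the members of the tower other than the coordinates of $x$. Define

$$h_0=f,\qquad h_{k+1}=\frac{f\,h_k}{h_k'},\qquad t_0=y,\qquad t_{k+1}=\log|h_k| .$$

By Lemma 13, we may take $h_0,\dots,h_m\in E$ after discarding a definable null set. Partition the rest of $\{f>0\}$, up to a null set, into open cells on which these functions are $C^1$ and each $h_k'$ has constant sign. If $h_0',\dots,h_{k-1}'$ are nonzero on a cell, then $h_k\ne0$ and

$$f=h_k\,t_k' .\tag{2}$$

**Case 1: (2) holds for some $k$, and $\log|h_k|$ has uniformly bounded oscillation on the fibers of the cell.** Choose a point $y^*(x)$ definably in each fiber, and put $F=h_k(x,y^*(x))\,t_k$. Then $F'\asymp f$ by (2).

If some $h_k'$ with $k\le m$ vanishes on the cell, the least such $k$ gives Case 1. So assume that none does.

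Write $h_k=G_k(x,\zeta)$. Apply (F4) to all the $G_k$ in the variable $\zeta_m$, then to all the resulting coefficients in $\zeta_{m-1}$, and so on. On each part of a finite partition,

$$|h_k|\asymp|a_k(x)|\prod_{i=1}^m|\zeta_i-\theta_i|^{e_{ki}},$$

where $\theta_i$ does not depend on $k$. The $m+1$ exponent vectors lie in $\mathbb Q^m$, so they are linearly dependent. Hence, on each part, there is a nonzero $q\in\mathbb Q^{m+1}$ for which

$$S=\sum_{k=0}^m q_k\,t_{k+1}$$

differs from a function of $x$ by a bounded amount. Put

$$\varepsilon=\frac{\min\{|q_k|:q_k\ne0\}}{2\sum_k|q_k|},\qquad \tau_k=\frac{t_{k+2}'}{t_{k+1}'}\quad(0\le k<m).$$

Refine into open cells on which each $|\tau_k|$ stays in one of the ranges $(0,\varepsilon)$, $[\varepsilon,3]$ and $(3,\infty)$.

**Case 2: $\varepsilon\le|\tau_k|\le3$ for some $k$.** By (2), $h_{k+1}'=h_{k+1}t_{k+2}'=f\tau_k$. Take $F=\pm h_{k+1}$.

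**Case 3: $|\tau_k|>3$ for some $k$.** By (2), we can use $t=t_k$ as a coordinate on each fiber. Let $\rho=h_{k+1}/h_k=t_k'/t_{k+1}'$. Then

$$\frac{dh_k}{dt}=\frac{h_k}{\rho},\qquad \frac{d\rho}{dt}=\rho\,\frac{t_{k+2}'-t_{k+1}'}{t_k'}=\tau_k-1 .$$

Thus $|\rho|$ is positive and monotone, with slope greater than $2$ in absolute value. The end $t^*(x)$ of the range of $t$ toward which $|\rho|$ decreases must be finite, and $|\rho|\ge2|t-t^*|$. The function $F=h_k\cdot(t-t^*)$ is definable, and

$$F'=f\cdot\Big(1+\frac{t-t^*}{\rho}\Big)\in\big[\tfrac12f,\ \tfrac32f\big].$$

**Case 4: $|\tau_k|<\varepsilon$ for all $k$.** Let $k$ be least with $q_k\ne0$. For $j>k$ we have $|t_{j+1}'|\le\varepsilon|t_{k+1}'|$. Therefore $|S'|\ge\frac12|q_k|\,|t_{k+1}'|>0$. So $S$ is monotone on each fiber, and its total variation there is uniformly bounded. The same bound, up to a constant, holds for $t_{k+1}=\log|h_k|$. This is Case 1. ∎

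### B.2 Proof of Lemma 2

Induct on $n$; the case $n=0$ is trivial. By Lemma 1, it suffices to treat $W$ on one open cell with fibers $I_x$ and with $\partial_yF\asymp W$.

The map $F(x,\cdot)$ sends $I_x$ increasingly onto an interval of length $m(x)\le C\int W(x,y)\,dy$. This length is finite for almost every $x$. Where it is infinite, or the fiber is empty, redefine $m(x)=0$. Then $m$ is definable and integrable.

Where $m(x)>0$, let $F_-(x)$ be the left end of the image interval. For $0<s<1$, define $\eta(x,s)$ by $F(x,\eta)=F_-(x)+s\,m(x)$. Then

$$\int_{I_x}Wh\,dy=m(x)\int_0^1\frac{W}{\partial_yF}\big(x,\eta(x,s)\big)\;h\big(x,\eta(x,s)\big)\,ds .$$

The quotient is bounded and definable. Extend it and $\eta$ by zero, and apply the induction hypothesis to the weight $m$. ∎

## C Proofs for Stabilizing the Comparisons

### C.1 Proof of Lemma 3

By (F3), write the function as a composition. We induct on the number of occurrences of unrestricted exp, for all arities at once. The case of no occurrences is immediate.

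Choosing an innermost occurrence writes the function as $f(x,e^{u(x)})$, where $u$ is logarithmic and $f(x,y)$ has fewer occurrences. By induction, $\operatorname{sign}f(x,y)$ is logarithmic.

Let $\mathcal E$ consist of the functions $G(\ell(x),e^{u(x)})$, where $G$ is restricted and $\ell$ is a tuple of logarithmic functions. This class is closed under restricted operations, including definition by cases. We claim that it is also closed under log.

Apply (F4) to write $G(v,y)=a(v)|y-\theta(v)|^qU$ on each piece, and substitute $v=\ell(x)$ and $y=e^u$. Where $a=0$, we have $\log G=0$. Split the rest as follows.

- **$|\theta|/2\le y\le2|\theta|$.** Here $e^u=|\theta|\exp(u-\log|\theta|)$, and the argument of exp lies in $[-1,1]$. So $e^u$, and hence $\log G$, agrees with a logarithmic function.
- **$y>2|\theta|$ or $y<|\theta|/2$.** Here $|y-\theta|\asymp y$ or $|y-\theta|\asymp|\theta|$, respectively. Thus $|G|=\tilde a(v)\,y^{\tilde q}\,\tilde U(v,y)$ with restricted $\tilde a,\tilde U$ and $\tilde U\asymp1$. Then $\log G=\log\tilde a+\tilde qu+\log\tilde U$, and the last term is restricted in $(v,y)$.

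Gluing the cases proves the claim. It follows that $\operatorname{sign}f(x,e^u)=G(\ell,e^u)$ for a restricted $G$, which we may take to have values in $\{-1,0,1\}$.

By cell decomposition, $G(v,y)$ is determined by the cell containing $v$ and by the signs of $y-\beta_i(v)$, for finitely many restricted $\beta_i$. The sign of $e^u-\beta_i(\ell)$ is $1$ if $\beta_i(\ell)\le0$, and is $\operatorname{sign}(u-\log\beta_i(\ell))$ otherwise. These are logarithmic functions. ∎

### C.2 Proof of Lemma 4

Call a function *moderate* if it satisfies the conclusion. Moderate functions are closed under products, rational powers of absolute values and finite gluing.

Take a tower with no exp steps. We show by induction that all members of $E_i$ are moderate. The class $E_0$ consists of constants. By (F4), a member of $E_i$ is piecewise $a|z_i-\theta|^qU$ with $a,\theta\in E_{i-1}$ and $U\asymp1$. So it suffices to treat $h=z_i-\theta$.

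The function $z_i$ is a coordinate or the logarithm of a moderate function, and $\theta$ is moderate. This bounds $\mathrm{vol}\{|h|>1/\delta\}$.

For small values, partition the cube up to a null set into open cells on which $h$ is $C^1$ and each $\partial_jh$ has constant sign. On a cell where the gradient vanishes, $h$ is constant, so the cell contributes nothing for small $\delta$.

On any other cell, some $\partial_jh$ is nowhere zero. By Lemma 13, it agrees almost everywhere with a member of $E_{i-1}$. The part of the cell where $|\partial_jh|\le\sqrt\delta$ therefore has volume $O(\delta^{c})$ for some $c>0$. By Lemma 14, the part where $|\partial_jh|>\sqrt\delta$ and $|h|<\delta$ has volume $O(\sqrt\delta)$. ∎

### C.3 Approximating Restricted Sets

**Lemma 15.** *Fix a nonempty bounded restricted set $S$. Given $\varepsilon=2^{-p}$, one can compute in time $\mathrm{poly}(p)$ a semialgebraic set $\tilde S$ within Hausdorff distance $\varepsilon$ of $S$.*

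*Proof.* By (F2), and the usual encoding of inequalities by extra variables,

$$S=\{v:\ \exists z\in[0,1]^k\ \exists z'\in\mathbb R^l\ \ Q(v,z,z',\exp z,\arctan z)=0\}$$

for an integer polynomial $Q$. Confine $v$ to a fixed compact box containing $S$. Define $S_{R,\delta}$ by requiring $|z'|\le R$ and replacing $Q=0$ by $|Q|\le\delta$.

The sets $S_{R,0}$ increase to the bounded set $S$. Hence $S$ lies in the $\varepsilon$-neighborhood of $S_{R,0}$ for all large $R$. The threshold is a restricted function of $\varepsilon$. By (F1), $R=\varepsilon^{-a}$ works for some integer $a$ and all small $\varepsilon$.

For this $R$, compactness shows that $S_{R,\delta}$ lies in the $\varepsilon$-neighborhood of $S_{R,0}$ for all small $\delta$. By (F1) again, $\delta=\varepsilon^{a'}$ works for some integer $a'$.

Replace exp and arctan on $[0,1]$ by their Taylor polynomials at $1/2$, with rounded coefficients. Degree $O(p)$ makes the resulting polynomial $\tilde Q$ differ from $Q$ by at most $\delta/2$ on the relevant box. Define $\tilde S$ using $|z'|\le R$ and $|\tilde Q|\le\delta/2$. Then $S_{R,0}\subseteq\tilde S\subseteq S_{R,\delta}$, which gives the distance bound. Eliminate the quantifiers by (F5). ∎

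### C.4 Proof of Lemma 5

Induct along a tower with no exp steps. The coordinates are approximable.

**Logarithms.** Suppose $f$ is logarithmic and approximable. By Lemma 4, outside a set of volume $2^{-p-1}$, either $f=0$ or $2^{-Ap}\le|f|\le2^{Ap}$, for a constant $A$. An approximation of $f$ to $O(p)$ bits distinguishes these cases. On each of the $O(p)$ dyadic intervals in this range, log is approximated by its Taylor polynomial of degree $O(p)$ at the midpoint. Hence $\log f$ is approximable.

**Restricted functions.** Suppose $z_1,\dots,z_i$ are approximable and $f=G(z_1,\dots,z_i)$. Put $\sigma(t)=t/(1+|t|)$ and $v(x)=(\sigma(z_1),\dots,\sigma(z_i))$. Then $v$ is approximable, and $\sigma(f)=H(v)$ for a bounded restricted $H$. By the upper tail bound of Lemma 4, it suffices to approximate $H(v)$.

Partition $(-1,1)^i$ into cells $C$ on which $H$ is $C^1$. Cells are locally closed, so $\partial C=\overline C\setminus C$ is closed. For $v\in C$, let $\lambda(v)$ be the supremum of those $r\in(0,1]$ for which

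$$|H(v')-H(v)|\le|v'-v|/r\qquad\text{whenever }v'\in C,\ |v'-v|\le r .$$

This is a positive restricted function.

The functions $\lambda(v(x))$, $\operatorname{dist}(v(x),C)$ and $\operatorname{dist}(v(x),\partial C)$ are logarithmic; we take the distance to the empty set to be $1$. By Lemma 4 there is an integer $A\ge1$ such that, outside a set of volume $2^{-p-1}$, each of them is zero or exceeds $\eta=2^{-Ap}$.

Let $\varepsilon=\eta^2/16$. Compute $\tilde v$ within $\varepsilon$ of $v$ outside another set of volume $2^{-p-1}$. By Lemma 15, compute $\varepsilon$-approximations of each $C$, each nonempty $\partial C$, and the graph $\Gamma_C$ of $H|_C$.

Outside the two excluded sets, the cell containing $v(x)$ is the unique $C$ with

$$\operatorname{dist}(\tilde v,\tilde C)\le2\varepsilon\quad\text{and}\quad\operatorname{dist}(\tilde v,\widetilde{\partial C})>2\varepsilon .$$

Return the least $s$ with $\operatorname{dist}((\tilde v,s),\tilde\Gamma_C)\le2\varepsilon$. The set of such $s$ is compact and contains $H(v)$. For the returned $s$, some $v'\in C$ satisfies $|v'-v|\le5\varepsilon$ and $|H(v')-s|\le5\varepsilon$. Since $\lambda(v)>\eta\ge5\varepsilon$,

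$$|s-H(v)|\le5\varepsilon+5\varepsilon/\eta\le\eta\le2^{-p}.$$

Return $0$ wherever this rule is undefined. The rule is a first-order definition with a fixed number of variables, so (F5) converts it to a semialgebraic function in polynomial time. ∎

## D Proof of Lemma 6

**An interpolation rule.** Let $r\ge2$, and let $v:(0,1)\to[0,1]$ be smooth with $v^{(r)}$ monotone. Put $d=\min(t,1-t)$. On one side of $t$, the function $v^{(r)}$ has absolute value at least $|v^{(r)}(t)|$. An $r$-th finite difference on that side, with step $h<d/r$, equals $h^rv^{(r)}(\xi)$ for some $\xi$ on that side. It is also at most $2^r$ in absolute value. Therefore

$$|v^{(r)}(t)|\le(2r/d)^r\le r!\,(6/d)^r .$$

Divide each interval $[2^{-j-1},2^{-j}]$ with $1\le j<r$, and its mirror image about $1/2$, into 12 equal parts. Interpolate $v$ at $r$ equally spaced points on each part. A part has length at most $d/12$, so the interpolation error is at most $2^{-r}$. Use zero on the two remaining end intervals. This gives

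$$\Big\|v-\sum_iv(t_i)L_i\Big\|_{L^1}\le3\cdot2^{-r}.\tag{3}$$

The rational nodes $t_i$ and rational piecewise polynomials $L_i$ do not depend on $v$, and are computable in time $\mathrm{poly}(r)$.

**Making a derivative monotone.** Write $u=u(\xi,y)$, where $y$ now denotes the last variable. Take the polynomials in $(\xi,y,s)$ that define the graph $s=u(\xi,y)$ and the cube, and close this family under $\partial_s$. For each member $Q$, put $D=Q_s\partial_y-Q_y\partial_s$ and define

$$R_1=-Q_y,\qquad R_{k+1}=Q_s\,DR_k-(2k-1)R_k\,DQ_s .$$

Along a simple root $s(y)$ of $Q$, implicit differentiation gives $s^{(k)}=R_k/Q_s^{2k-1}$. The degree and coefficient length of $R_k$ are polynomial in $k$ and the input length. Add every $R_{r+1}$ to the family and compute a sign-invariant CAD by (F5).

The cube is then divided into sections and bands $a(\xi)<y<a'(\xi)$, lying over cells $B$ in the $\xi$-space. Above a band, the graph of $u$ is a single continuous section.

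At any point of this graph, some defining polynomial vanishes without vanishing on the whole vertical line. Otherwise the formula for the graph would hold on a vertical interval. A suitable $s$-derivative $Q$ of that polynomial satisfies $Q=0$ and $Q_s\ne0$ at the point. By sign invariance, it does so on the whole section. Hence $u(\xi,\cdot)$ is smooth on each fiber of the band, and its derivative of order $r+1$ has constant sign. So (3) applies on each fiber after rescaling.

**Induction on $n$.** Take $r=p+4$.

If $n=0$, the bands are intervals with algebraic endpoints. Shrink them to rational intervals, losing total length at most $2^{-r}$. Apply (3) on each, and approximate the finitely many algebraic values of $u$ closely enough to add at most $2^{-r}$ to the error. This gives $P$.

If $n>0$, define for each band and node the semialgebraic function

$$u_{\mathrm{band},i}(\xi)=1_B(\xi)\,(a'-a)\;u\big(\xi,\ a+t_i(a'-a)\big)\in[0,1].$$

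By (F5), all of these are computable in polynomial time. The band lengths above any $\xi$ sum to $1$. So by (3), for every $\xi$,

$$\Big|\int_0^1u(\xi,y)\,dy-\sum_{\mathrm{band},\,i}\Big(\int L_i\Big)\,u_{\mathrm{band},i}(\xi)\Big|\le3\cdot2^{-r}.$$

There are polynomially many terms, and their coefficients have polynomial bit length. Apply the induction hypothesis to each term with polynomially larger precision, so that these errors total at most $2^{-r}$. Add the results. The recursion has fixed depth $n$, so the total time is polynomial. ∎

## E Proofs for Compiling the Posterior

### E.1 Proof of Lemma 9

Let there be $m$ intervals, with polynomials of degree at most $D\ge1$.

**A nonnegative expansion.** Halve $[0,2^b)$ recursively. Stop at a block $[a,a+2^j)$ if it is a singleton, in which case its weight is treated as a constant. Also stop if the block lies in one interval whose polynomial $Q$ satisfies

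$$Q(a+2^jt)=\sum_ic_it^i,\qquad\sum_{i\ge1}|c_i|\le c_0 .$$

Suppose every complex root of $Q$ is at distance at least $2D\cdot2^j$ from $a$. Factoring $Q$ gives

$$\sum_{i\ge1}|c_i|\le c_0\Big(\big(1+\tfrac1{2D}\big)^D-1\Big)\le c_0 .$$

So a block is split only if it meets two intervals or starts near a root. There are $O(mD^2)$ such blocks of each length, and hence $O(bmD^2)$ final blocks.

On a final block, put $t=(k-a)/2^j$. Then

$$p_k=\Big(c_0-\sum_{c_i<0}|c_i|\Big)+\sum_{i\ge1,\ c_i>0}c_it^i+\sum_{c_i<0}|c_i|(1-t^i).$$

Altogether, $p_k=\sum_\nu\lambda_\nu\,[k\in B_\nu]\,\pi_\nu(t)$ with polynomially many terms. Here $\lambda_\nu\ge0$ is rational, $B_\nu$ is a block, and $\pi_\nu$ is $t^i$ or $1-t^i$. Put $\Lambda=\sum_\nu\lambda_\nu$.

**The closure.** The first coins in the order form a chain that selects $\nu$ with probability $\lambda_\nu/\Lambda$. Then come the $b$ fair bits of $k$, most significant first, each followed by $D$ auxiliary fair coins. The output $\varphi$ is $k$.

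The formula $\gamma$ checks $k\in B_\nu$ on the leading bits. On the last $j$ bits, it compares $i$ independent uniform $j$-bit fractions with $t$. It stores only the number $c$ of fractions still tied with $t$, initially $i$. At each position it reads the bit of $k$ and the first $c$ auxiliary coins.

- If the bit is $0$, the test fails when any of these coins is $1$.
- If the bit is $1$, the new value of $c$ is the number of these coins equal to $1$.

The test succeeds if it has not failed and ends with $c=0$. This says that all $i$ fractions are below $t$, which has probability exactly $t^i$. For a term $1-t^i$, negate the outcome of the test.

Each term needs $O(bD^3)$ nodes. Given $k$, the acceptance probability is $p_k/\Lambda$, so the conditional law of $k$ is proportional to $(p_k)$. ∎

### E.2 Proof of Lemma 10

By Lemma 2, $\mu$ is at most a constant times the sum of the images of Lebesgue measure under the maps $X\circ\psi_j$. It suffices to treat one such map $h$, which is $C^1$ on an open definable set $O\subseteq(0,1)^n$ of full measure. Let

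$$V=h\big(\{x\in O:\ |\nabla h(x)|\le\kappa\}\big).$$

By (F1), $V$ has boundedly many components, uniformly in $\kappa$.

Definable choice gives maps $\beta:V\to O$, definable uniformly in $\kappa$, with $h(\beta(y))=y$ and $|\nabla h(\beta(y))|\le\kappa$. Outside boundedly many points, $\beta$ is $C^1$ with monotone coordinates. Its values lie in the unit cube, so $\int_V|\beta'|$ is bounded independently of $\kappa$. Differentiating $h(\beta(y))=y$ gives $1\le\kappa|\beta'|$. Hence $|V|=O(\kappa)$.

If $I$ is disjoint from $V$, then every point of $O\cap h^{-1}(I)$ satisfies $|\partial_jh|>\kappa/\sqrt n$ for some $j$. Lemma 14 bounds the volume of this set by $O(|I|/\kappa)$. ∎
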